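\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Graph-Localized Coverage for Conformal Prediction\\ via Spectral Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction (CP) can control coverage within kernel neighborhoods of an evolving graph, but the known guarantee weakens quickly as the neighborhoods shrink. Xu, Lu and Giannakis bound the local calibration gap after $N$ queries by $O(1/(k_{\min}\sqrt N))$, where $k_{\min}$ is the smallest kernel value. We introduce SpecCP, a deterministic polynomial-time method that adds a {\it spectral} correction to their threshold. Suppose the kernel is the square of a positive definite kernel, as every RBF and Mat\'ern kernel is. Then, on every stream and at every anchor of kernel mass $W$, the gap of SpecCP is $O(\sqrt{\log(eN/W)/W})$. This bound is dimension-free and needs no lower bound on the kernel. When $k_{\min}>0$, it gives the uniform rate $O(\sqrt{\log(e/k_{\min})/(Nk_{\min})})$. We prove that this rate is minimax optimal over square kernels, including the logarithm, and optimal up to the logarithmic factor for each RBF and Mat\'ern kernel. The original update cannot attain it, and neither can any method for general positive definite kernels. SpecCP keeps a pinball regret guarantee, and a variant is calibrated over a continuum of bandwidths and all time windows in one run.
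\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns the output of a trained model into a prediction set with a prescribed coverage level \citep{vovk2005}. On a growing graph, node and edge queries are dependent and their distribution drifts. Online CP handles such streams by moving a threshold in response to past errors \citep{gibbs2021}. The GLocalCP method of \citet{xu2026} adds a kernel term to this threshold and thereby controls miscoverage around every point of the embedding space. Its main theorem bounds the worst local gap after $N$ queries by a multiple of $1/(k_{\min}\sqrt N)$, for a kernel bounded below by $k_{\min}>0$.

A kernel that localizes well has a very small $k_{\min}$. For the RBF kernel of bandwidth $h$ on the unit ball, $k_{\min}=e^{-2/h^2}$. Even if $Nk_{\min}$ is replaced by the kernel mass $W$ that an anchor actually receives, the argument gives only $\sqrt N/W$. It therefore says nothing about neighborhoods that hold fewer than $\sqrt N$ queries, although independent errors would average out at the rate $W^{-1/2}$. Rates near $W^{-1/2}$ are known for {\it finitely many} groups \citep{bastani2022,bharti2026}. Applying those results to a net of anchors in dimension $d$ costs a factor $\sqrt{d\log N}$ in the gap and time exponential in $d$.

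We introduce \textbf{SpecCP} (Spectral Conformal Prediction), which removes both costs. When $k=\rho^2$ for a positive definite kernel $\rho$, the local error and the local mass at an anchor are quadratic forms in the same unit vector. A single operator inequality then compares them at all anchors. SpecCP enforces this inequality through a trace-exponential potential, whose derivative is a nonlinear version of the GLocalCP correction.

The paper makes three contributions.
\begin{itemize}
\item We prove a pathwise local gap of order $\sqrt{\log(eN/W)/W}$, with explicit constants, in any dimension and without knowledge of $N$ (Theorem~\ref{thm:local}). For the RBF kernel, the uniform bound falls from $e^{2/h^2}/\sqrt N$ to $(1+1/h)e^{1/h^2}/\sqrt N$.
\item We show that SpecCP competes in pinball loss with every threshold function in the kernel's Hilbert space (Theorem~\ref{thm:marginal}). We also extend the calibration guarantee to a continuum of bandwidths and all time windows at once (Theorem~\ref{thm:all}).
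\item We give a matching lower bound for square kernels. We further show that the improvement requires both a condition on the kernel and a change to the GLocalCP update (Section~\ref{sec:lower}).
\end{itemize}

\section{Problem Formulation and Preliminaries}

We use the protocol of \citet{xu2026}. At round $n$, an inductive encoder maps a node or edge query on the current graph $\mathcal G_n$ to a representation $\z_n\in\mathcal Z$. In that paper $\mathcal Z$ is the Euclidean unit ball; here it may be any set. Each candidate label $y$ has a nonconformity score $\bar s_n(y)\in[0,B_S]$ that is available before the true label $y_n$. This includes their uncertainty-scaled score with floor $\gamma_r$, for which $B_S=1/\gamma_r$. The predictor chooses a threshold $t_n\in\mathbb R$, issues $\mathcal C_n=\{y:\bar s_n(y)\le t_n\}$, and observes
\[
\epsilon_n=\mathbb I\{S_n>t_n\}-\alpha,\qquad S_n:=\bar s_n(y_n),
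\]
where $\alpha\in(0,1)$ is the target miscoverage. Graphs, queries and labels are arbitrary and may depend on earlier predictions.

{\bf Objectives.} Let $k\ge0$ be a real positive definite kernel that is {\it normalized}, meaning $k(\z,\z)=1$; in particular $k\le1$. For a set $I$ of rounds, define the local mass, the local error and, when the mass is positive, the local calibration gap by
\[
W_I(\z)=\sum_{n\in I}k(\z,\z_n),\qquad
D_I(\z)=\sum_{n\in I}k(\z,\z_n)\epsilon_n,\qquad
E_I(\z)=\frac{|D_I(\z)|}{W_I(\z)}.
\]
The subscript $N$ stands for $I=\{1,\dots,N\}$. Thus $E_N(\z)$ is the distance from $\alpha$ of the kernel-weighted miscoverage rate at the anchor $\z$, and we want it small at every anchor. Coverage alone can be achieved with empty and full sets. We therefore also control the pinball loss
\[
\ell_n(t)=\max\{(1-\alpha)(S_n-t),\ \alpha(t-S_n)\}.
\]

\subsection{Online CP with kernel feedback}

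Fix a step size $\eta>0$, and let $\mathcal H_k$ be the reproducing kernel Hilbert space (RKHS) of $k$. GLocalCP uses $t_n=q_n+g_n(\z_n)$, where
\begin{equation}
q_{n+1}=q_n+\eta\epsilon_n,\qquad g_{n+1}=g_n+\eta\epsilon_nk(\cdot,\z_n),\qquad q_1=0,\quad g_1=0.
\label{eq:linear}
\end{equation}
If $k\ge k_{\min}>0$, Theorem~4.1 of \citet{xu2026} states that
\begin{equation}
\sup_{\z}E_N(\z)\le\frac{\sqrt{2(1-\alpha)B_S/\eta+2\max\{\alpha,1-\alpha\}^2}}{k_{\min}\sqrt N}.
\label{eq:old}
\end{equation}
Throughout, we write
\[
A:=2+(1-\alpha)B_S/\eta .
\]
The numerator in \eqref{eq:old} lies between $\sqrt A/2$ and $\sqrt{2A}$.

\paragraph{Existing works on localized online CP.}
Kernel defensive forecasting \citep{vovk2007,dwork2024} and gradient descent on group features \citep{ramalingam2025,angelopoulos2025} bound weighted sums of errors by $O(\sqrt N)$. Division by the mass gives $\sqrt N/W$, as for GLocalCP. For $M$ groups with $[0,1]$-valued memberships, POGO \citep{bharti2026} attains a gap of order $\sqrt{\log(MN)/W}$ by keeping one wealth process per group. For the RBF kernel with $h\le1$, a net of $(N/h)^{O(d)}$ anchors turns this into $\sqrt{d\log(N/h)/W}$. To our knowledge, the best previously available order was thus
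\[
\min\Big\{\sqrt N/W,\ \sqrt{d\log(N/h)/W}\Big\},
\]
with the second term obtained in exponential time. Theorem~\ref{thm:local} improves on both terms.

\section{SpecCP: Spectral Online Calibration}

SpecCP keeps the states in \eqref{eq:linear} and adds a small number of operator-valued states, which we call trackers. We first describe one tracker and then combine them.

\subsection{Square Kernels and Spectral Trackers}

We call $k$ a {\it square kernel} if $k(\z,\z')=\rho(\z,\z')^2$ for some normalized real positive definite kernel $\rho$. The constant kernel $\mathbf 1$ is square. So are all RBF and Mat\'ern kernels (Lemma~\ref{lem:kernels}), which are the two families considered by \citet{xu2026}. Let $\phi_{\z}=\rho(\cdot,\z)$, a unit vector of $\mathcal H_\rho$, and let $P_{\z}$ be the orthogonal projection onto its span. Then
\begin{equation}
k(\z,\z')=\langle\phi_{\z},P_{\z'}\phi_{\z}\rangle.
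\label{eq:lift}
\end{equation}

A {\it tracker} $a$ consists of a square kernel $k_a$, a stake $\beta_a$ with $0<|\beta_a|\le1/2$, and a starting round $\tau_a$. With $\phi$ and $P$ formed from $k_a$, its state and its output are
\begin{equation}
X_{a,n}=\sum_{i=\tau_a}^{n}\log(1+\beta_a\epsilon_i)\,P_{\z_i},\qquad
u_{a,n}=\frac1{\beta_a}\big\langle\phi_{\z_n},\,(e^{X_{a,n-1}}-\mathrm{Id})\,\phi_{\z_n}\big\rangle.
\label{eq:tracker}
\end{equation}
Empty sums are zero. As $\beta_a\to0$, the output tends to the linear correction $\sum_{i=\tau_a}^{n-1}\epsilon_ik_a(\z_n,\z_i)$ used by GLocalCP. At a nonzero stake, it responds exponentially in any direction along which errors of one sign accumulate.

\subsection{Global, Local and Spectral Feedback}

A {\it schedule} is a family of trackers, finitely many of which have started by any round, together with weights $\omega_{a,n}>0$ for $n\ge\tau_a$. We require that $\omega_{a,n}$ be nonincreasing in $n$ and that $\sum_{a:\tau_a\le n}\omega_{a,n}\le1$. The threshold is
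\begin{equation}
t_n=q_n+g_n(\z_n)+\eta\sum_{a:\tau_a\le n}\omega_{a,n}u_{a,n}.
\label{eq:threshold}
\end{equation}
The {\it default schedule} has four trackers at each level $j=1,2,\dots$, given by
\begin{equation}
k_a\in\{k,\mathbf 1\},\qquad\beta_a=\pm2^{-j},\qquad\tau_a=\tau_j:=4^{j-1},\qquad\omega_{a,n}=\frac{\tau_j}{6n}.
\label{eq:schedule}
\end{equation}
Its weights sum to at most $4\cdot\frac43\cdot\frac16<1$. Algorithm~\ref{alg} lists the steps. Round $n$ involves $O(\log n)$ trackers, each evaluated from a Gram matrix of order at most $n$ (Appendix~\ref{app:compute}).

\begin{algorithm}[t]
\caption{SpecCP on a stream of node or edge queries}
\label{alg}
\begin{algorithmic}[1]
\Require Trained graph predictor, level $\alpha$, square kernel $k=\rho^2$, step size $\eta$
\State Set $q_1=0$ and $g_1=0$
\For{$n=1,2,\dots$}
\Statex \textbf{S1. Query encoding}
\State Compute $\z_n$ and the scores $\bar s_n(\cdot)$ from $\mathcal G_n$
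\Statex \textbf{S2. Spectral threshold}
\State If $n=4^{j-1}$, start the four trackers of level $j$ in \eqref{eq:schedule}
\State Compute $t_n$ from \eqref{eq:tracker} and \eqref{eq:threshold}, and issue $\mathcal C_n$
\Statex \textbf{S3. State updates}
\State Observe $\epsilon_n$; update $q_n,g_n$ by \eqref{eq:linear} and the trackers by \eqref{eq:tracker}
\EndFor
\end{algorithmic}
\end{algorithm}

Our first result shows that the spectral term preserves marginal calibration and accuracy.

\begin{theorem}[Pathwise marginal calibration and regret]
\label{thm:marginal}
Let $k$ be a square kernel. On every stream and for every $N\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}
\Big|\frac1N\sum_{n=1}^N\mathbb I\{y_n\notin\mathcal C_n\}-\alpha\Big|\le5\sqrt{\frac{\log(32A)}{N}}.
\label{eq:marginal}
\end{equation}
Moreover, for every $q\in\mathbb R$ and $f\in\mathcal H_k$,
\begin{equation}
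\sum_{n=1}^N\big[\ell_n(t_n)-\ell_n(q+f(\z_n))\big]\le\frac{q^2+\|f\|_{\mathcal H_k}^2}{2\eta}+2\eta N.
\label{eq:regret}
\end{equation}
\end{theorem}

Inequality \eqref{eq:regret} is the usual gradient descent bound for \eqref{eq:linear}, with $2\eta N$ in place of $\eta N$. All proofs are in Appendix~\ref{app:proofs}.

\section{Beyond Uniform Positivity: Calibration at the Local Mass}

The main result bounds the gap at each anchor in terms of the mass that this anchor receives.

\begin{theorem}[Pathwise calibration at the local mass]
\label{thm:local}
Let $k$ be a square kernel on any set $\mathcal Z$. On every stream, for every $N\ge1$ and every $\z\in\mathcal Z$ with $W_N(\z)>0$, Algorithm~\ref{alg} satisfies
\begin{equation}
E_N(\z)\le\min\Bigg\{5\sqrt{\frac{\log\big(32AN/W_N(\z)\big)}{W_N(\z)}},\ \frac{\sqrt{2AN}}{W_N(\z)}\Bigg\}.
\label{eq:main}
\end{equation}
In particular, if $k\ge k_{\min}>0$, then
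\begin{equation}
\sup_{\z\in\mathcal Z}E_N(\z)\le5\sqrt{\frac{\log(32A/k_{\min})}{Nk_{\min}}}.
\label{eq:uniform}
\end{equation}
\end{theorem}

The second term in \eqref{eq:main} recovers \eqref{eq:old} up to an absolute constant. Writing $W=W_N(\z)$ and $x=AN/W$, that term has order $\sqrt{x/W}$, while the first has order $\sqrt{(\log x)/W}$. This change has three consequences.

First, a uniform gap $\delta$ now takes $O(k_{\min}^{-1}\log(e/k_{\min})\delta^{-2})$ queries instead of $O(k_{\min}^{-2}\delta^{-2})$. At the parameter values of \citet{xu2026}, namely $\alpha=0.1$, $\eta=0.05$, $B_S=2.5$ and RBF bandwidth $0.5$, the coefficient of $N^{-1/2}$ falls from about $28{,}500$ to about $1{,}070$.

Second, the rate in $N$ improves when the bandwidth shrinks. An anchor of mass $N^{b}$, $0<b<1$, has gap $O(N^{-b/2}\sqrt{\log N})$. The earlier argument gives $N^{1/2-b}$, which does not tend to zero for $b\le1/2$.

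Third, the step size enters only through a logarithm. With $\eta=N^{-1/2}$, SpecCP has regret $O(\sqrt N)$ and gap $O(\sqrt{(\log N)/W})$. At that step size, \eqref{eq:old} is of order $N^{-1/4}/k_{\min}$.

A different schedule lets the bandwidth and the time window be chosen after the stream has been seen.

\begin{theorem}[Calibration over bandwidths and windows]
\label{thm:all}
Let $\mathcal Z$ be the unit ball of a Hilbert space and fix a horizon $T$. There is a schedule of $O(T^2\log^2(2T))$ trackers for which the thresholds \eqref{eq:threshold} satisfy \eqref{eq:regret} and, on every stream,
\[
E_I(\z)\le3\sqrt{\frac{\log(36AT^5)}{W_I(\z)}}.
\]
This holds simultaneously for all intervals $I\subseteq\{1,\dots,T\}$ and all $\z\in\mathcal Z$, with $E_I$ and $W_I$ computed from any of the following kernels: the constant kernel, any RBF kernel with $h\ge1/T$, and any Mat\'ern kernel with $h\ge1/T$ and $\nu\ge1/2$.
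\end{theorem}

These results concern kernel-weighted frequencies along the realized stream. They do not assert conditional coverage for an individual query.

\section{Optimality}
\label{sec:lower}

This section answers three questions. {\bf Q1.} Can another method improve on \eqref{eq:uniform}? {\bf Q2.} Can the square condition be dropped? {\bf Q3.} Would a sharper analysis of GLocalCP give the same rate?

Write $K_N=\sup_{\z}E_N(\z)$ and $m_\alpha=\min\{\alpha,1-\alpha\}$. We say that a gap {\it can be forced} if there is a rule choosing $\z_n$ from $\epsilon_1,\dots,\epsilon_{n-1}$ under which every run of every predictor, with any labels, has at least that gap. Against a deterministic predictor, such a rule produces a fixed stream.

\subsection{Lower Bounds for Every Predictor}

\begin{theorem}[Pathwise lower bounds]
\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $0<\kappa\le1/2$ and $J=\lfloor\log_2(1/\kappa)\rfloor$. There is a square kernel $k\ge\kappa$ such that, whenever $N\kappa\ge12J/m_\alpha^2$, one can force
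\[
K_N\ge\frac{m_\alpha}{42}\sqrt{\frac{J}{N\kappa}}.
\]
\item[(ii)] Let $k$ be an RBF or Mat\'ern kernel with $h\le1$ on the unit ball of $\mathbb R^d$, $d\ge3$, and let $\kappa$ be its minimum. Whenever $N\kappa\ge1$, one can force $K_N\ge c\,m_\alpha/\sqrt{N\kappa}$. The constant $c>0$ is absolute for RBF and depends only on $\nu$ for Mat\'ern.
\item[(iii)] Let $0<\kappa\le1/2$ and $N\ge1$. There is a normalized positive definite kernel $k\ge\kappa$ for which one can force
\[
K_N\ge\frac{m_\alpha}{4(1+\kappa\sqrt N)}.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) answer Q1. For fixed $\alpha$, $B_S$ and $\eta$, the rate \eqref{eq:uniform} is optimal over square kernels up to a constant. For each RBF or Mat\'ern kernel it is optimal up to a factor $\sqrt{\log(e/k_{\min})}$. In particular, at a fixed bandwidth the exponent $1/2$ of $N$ cannot be raised. Part (iii) answers Q2: over all kernels admitted by \citet{xu2026}, their order $1/(k_{\min}\sqrt N)$ is the best possible, so an improvement must use some further property of the kernel.

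\subsection{A Lower Bound for Linear Feedback}

The answer to Q3 is also negative.

\begin{proposition}[Separation from GLocalCP]
\label{prop:sep}
Fix $\alpha$, $B_S$ and $\eta$. For the RBF kernel of bandwidth $h$, put $\kappa=e^{-2/h^2}$ and $N=\lceil\kappa^{-11/10}\rceil$. There are streams of length $N$ on unit spheres of growing dimension on which the kernel-weighted miscoverage rate of GLocalCP at one anchor tends to $1$ as $h\to0$.
\end{proposition}

For the same $h$ and $N$, \eqref{eq:uniform} gives SpecCP the bound $K_N=O(\kappa^{1/20}\sqrt{\log(1/\kappa)})\to0$ on every stream.

\section{Conclusion}

Spectral feedback replaces the factor $N/W$ in the squared local calibration bound by its logarithm, in any dimension and with regret under control. The resulting uniform rate is optimal for the class of square kernels. We do not know how much of the logarithm is needed for the RBF kernel in particular. SpecCP also costs more per round than GLocalCP, and we have not evaluated it experimentally.

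\appendix
\begin{center}{\Large\bf Supplementary File}\end{center}

\section{Related Work}

\paragraph{Localized and group-conditional CP.}
\citet{zecchin2024} update a threshold function in an RKHS and obtain asymptotic local guarantees for i.i.d.\ data. \citet{lai2026} combine localized quantiles with online feedback and analyze long-run marginal coverage. \citet{conrad2026} bound the error of batch localized CP at the local sample size under distributional assumptions. The factors $1+\beta\epsilon_n$ in \eqref{eq:tracker} are those of the betting methods of \citet{liu2026} and \citet{bharti2026}, and a tracker is an operator-valued analogue of their wealth processes. Starting experts at different times to control windows is standard; see \citet{bhatnagar2023}.

\paragraph{Operator methods and balancing games.}
Matrix exponential updates analyzed by the Golden--Thompson inequality appear in \citet{tsuda2005}, with a kernel version in \citet{kuzmin2007} and a matrix balancing version in \citet{zouzias2012}. The use of $e^x-1-x$ to remove the ambient dimension from a trace bound is taken from \citet{minsker2017}. The lifting \eqref{eq:lift} underlies kernel sums of squares \citep{marteau2020} and kernel entropy \citep{bach2023}, and \citet{allain2025} use sums of squares to learn batch conformal scores. Our lower bounds use the orthogonal-move strategy for balancing games \citep{spencer1977} and a halving tournament of the kind used in online load balancing \citep{azar1995}. The quadratic potential and the sign inequality \eqref{eq:sign} below are as in \citet{xu2026}. What is new here is the use of the lifting to compare coverage error with mass at all anchors, the threshold and schedule that achieve $\log(N/W)$ while keeping regret, and the lower bounds for kernel-localized coverage.

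\section{Proofs}
\label{app:proofs}

\subsection{Proof Setup and Auxiliary Results}

Let $\psi(x)=e^x-1-x\ge0$. For a self-adjoint operator $X$ of finite rank, $\tr\psi(X)$ is the sum of $\psi$ over the nonzero eigenvalues of $X$. Since $\psi(0)=0$, it can be computed on any finite-dimensional subspace containing the range of $X$. For any schedule, define
\[
U_{a,n}=\frac{\tr\psi(X_{a,n})}{\beta_a^2},\qquad
\Psi_n=\frac{q_{n+1}^2+\|g_{n+1}\|_{\mathcal H_k}^2}{2\eta^2}+\sum_{a:\tau_a\le n}\omega_{a,n}U_{a,n}.
\]
Every term is nonnegative, and $\Psi_0=0$. We use the elementary inequality
\begin{equation}
\log(1+x)\ge x-x^2\qquad(|x|\le1/2)
\label{eq:log}
\end{equation}
and two published results.
\begin{itemize}
\item For real symmetric matrices, $\tr e^{X+Y}\le\tr(e^Xe^Y)$ \citep{golden1965,thompson1965}.
\item If $\xi$ has a gamma distribution of any positive shape, then $1/\xi$ is infinitely divisible \citep{grosswald1976,bnh1977}.
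\end{itemize}

\begin{lemma}[Square roots of the standard kernels]
\label{lem:kernels}
Let $r=\|\z-\z'\|$ in a Hilbert space, and let $h,\nu>0$. The RBF kernel $e^{-r^2/(2h^2)}$ and the Mat\'ern kernel $\frac{2^{1-\nu}}{\Gamma(\nu)}x^\nu K_\nu(x)$, where $x=\sqrt{2\nu}\,r/h$, are square kernels. The latter equals
\begin{equation}
\mathbb E\exp\Big(-\frac{\nu r^2}{2h^2\xi}\Big),\qquad\xi\sim\mathrm{Gamma}(\nu,1).
\label{eq:mixture}
\end{equation}
\end{lemma}

\begin{lemma}[Spectral-potential bound]
\label{lem:potential}
For any schedule, any stream and any $N$, the thresholds \eqref{eq:threshold} satisfy
\[
\Psi_N\le\frac1\eta\sum_{n=1}^N\epsilon_nt_n+2N\le AN.
\]
\end{lemma}

\begin{lemma}[Error--mass inequality]
\label{lem:readout}
Let $a$ be a tracker of the schedule, let $N\ge\tau_a$, and put $I=\{\tau_a,\dots,N\}$. With $D_I$ and $W_I$ computed from $k_a$, every $\z\in\mathcal Z$ satisfies
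\[
\beta_aD_I(\z)\le\beta_a^2W_I(\z)+\log\Big(2+\frac{2\beta_a^2AN}{\omega_{a,N}}\Big).
\]
\end{lemma}

\subsection{Proof of the Square-Root Property}

\begin{proof}[Proof of Lemma~\ref{lem:kernels}]
The square root of the RBF kernel is the RBF kernel of bandwidth $\sqrt2h$. Formula \eqref{eq:mixture} follows from the standard integral
\[
\int_0^\infty t^{\nu-1}e^{-t-x^2/(4t)}\,dt=2(x/2)^\nu K_\nu(x).
\]
By infinite divisibility, $1/\xi$ has the law of $V+V'$ for some independent and identically distributed $V,V'$. These are almost surely nonnegative, since otherwise their sum would be negative with positive probability. The kernel $\rho=\mathbb E\exp(-\nu r^2V/(2h^2))$ is a mixture of normalized positive definite kernels, so it is normalized and positive definite. By independence, $\rho^2$ equals \eqref{eq:mixture}.
\end{proof}

\subsection{Proof of the Spectral-Potential Bound}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
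Fix a round $n$ and a tracker with $\tau_a\le n$. Abbreviate $\beta=\beta_a$, $X=X_{a,n-1}$, $\phi=\phi_{\z_n}$, $P=P_{\z_n}$ and $b=\log(1+\beta\epsilon_n)$. We work in the finite-dimensional span of $\phi_{\z_{\tau_a}},\dots,\phi_{\z_n}$. Because $P$ is a projection, $e^{bP}=\mathrm{Id}+\beta\epsilon_nP$. The Golden--Thompson inequality gives
\[
\tr e^{X+bP}\le\tr e^X+\beta\epsilon_n\langle\phi,e^X\phi\rangle.
\]
Since $\tr P=\|\phi\|^2=1$, it follows from \eqref{eq:log} that
\begin{align*}
\tr\psi(X+bP)-\tr\psi(X)
&\le\beta\epsilon_n\langle\phi,(e^X-\mathrm{Id})\phi\rangle+(\beta\epsilon_n-b)\\
&\le\beta^2\epsilon_nu_{a,n}+\beta^2\epsilon_n^2.
\end{align*}
Hence $U_{a,n}\le U_{a,n-1}+\epsilon_nu_{a,n}+1$.

If $\tau_a=n$, then $U_{a,n-1}=0$. If $\tau_a<n$, then $\omega_{a,n}U_{a,n-1}\le\omega_{a,n-1}U_{a,n-1}$, because the weights do not increase and $U_{a,n-1}\ge0$. As the weights sum to at most one, the tracker part of $\Psi$ increases in round $n$ by at most
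\[
\epsilon_n\sum_{a:\tau_a\le n}\omega_{a,n}u_{a,n}+1.
\]
By \eqref{eq:linear} and the reproducing property, the quadratic part increases by $\epsilon_n(q_n+g_n(\z_n))/\eta+\epsilon_n^2$. Adding the two and using \eqref{eq:threshold}, we obtain
\[
\Psi_n-\Psi_{n-1}\le\epsilon_nt_n/\eta+2.
\]
Summation proves the first inequality.

On a miscovered round, $\epsilon_n=1-\alpha$ and $t_n<S_n\le B_S$. On a covered round, $\epsilon_n=-\alpha$ and $t_n\ge S_n\ge0$. In both cases
\begin{equation}
\epsilon_nt_n\le(1-\alpha)B_S,
\label{eq:sign}
\end{equation}
which gives the second inequality.
\end{proof}

\subsection{Proof of the Error--Mass Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:readout}]
Let $\lambda$ be the maximum of zero and the eigenvalues of $X_{a,N}$. Since $\psi\ge0$, Lemma~\ref{lem:potential} yields
\[
\psi(\lambda)\le\tr\psi(X_{a,N})\le\beta_a^2AN/\omega_{a,N}.
\]
From $\lambda\le e^\lambda/2$ we get $e^\lambda\le2+2\psi(\lambda)$, so $\lambda$ is at most the logarithm in the statement. For any anchor, $\phi_{\z}$ is a unit vector. Thus \eqref{eq:lift}, \eqref{eq:log} and $k_a\ge0$ give
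\[
\lambda\ge\langle\phi_{\z},X_{a,N}\phi_{\z}\rangle
=\sum_{n\in I}k_a(\z,\z_n)\log(1+\beta_a\epsilon_n)
\ge\beta_aD_I(\z)-\beta_a^2W_I(\z).\qedhere
\]
\end{proof}

\subsection{Proof of Pathwise Marginal and Local Calibration}

\begin{proof}[Proof of Theorems~\ref{thm:marginal} and~\ref{thm:local}]
Steps 1--3 apply both to $k$ and to the constant kernel, since \eqref{eq:schedule} treats them identically. Fix an anchor, omit it from the notation, and let $W=W_N\in(0,N]$.

{\it Step 1: one level.} At level $j$ we have $\beta_a^2=1/(4\tau_j)$. For $n\ge\tau_j$, using $A\ge2$,
\[
2+\frac{2\beta_a^2An}{\omega_{a,n}}=2+3A(n/\tau_j)^2\le4A(n/\tau_j)^2.
\]
Applying Lemma~\ref{lem:readout} with both signs of the stake gives
\begin{equation}
|D_{[\tau_j,n]}|\le2^{-j}W_{[\tau_j,n]}+2^j\log\big(4A(n/\tau_j)^2\big).
\label{eq:level}
\end{equation}

{\it Step 2: the rounds before level $j$ starts.} The block $[\tau_i,\tau_{i+1}-1]$ has $\frac34\,4^i$ rounds, and its mass is at most its length. By \eqref{eq:level} at level $i$, its error has absolute value at most $2^i(\frac34+\log(64A))$. Summing over $i<j$ bounds the error before round $\tau_j$ by $2^j(\frac34+\log(64A))$. Now add \eqref{eq:level} with $n=N$ and use $256e^{3/4}\le24^2$. For every $j$ with $\tau_j\le N$, this gives
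\begin{equation}
|D_N|\le2^{-j}W+2^{j+1}\log(24AN/\tau_j)=2^{-j}W+2^{j+1}\log(96AN4^{-j}).
\label{eq:alllevels}
\end{equation}

{\it Step 3: choice of level.} Put $L=\log(32AN/W)\ge\log64>4$. If $W<4L$, then $E_N\le1\le5\sqrt{L/W}$. Otherwise let $j\ge1$ be the largest integer with $4^j\le W/L$. Then $\tau_j\le N$ and $4^{-j}<4L/W$, so
\[
96AN4^{-j}<12L\,e^L\le e^{2L},
\]
where $12L\le e^L$ because $L>4$. With $x=2^j\sqrt{L/W}\in(1/2,1]$, inequality \eqref{eq:alllevels} becomes
\[
|D_N|\le(x^{-1}+4x)\sqrt{WL}\le5\sqrt{WL}.
\]
For the constant kernel $W=N$, and this is \eqref{eq:marginal}. For $k$, it is the first bound in \eqref{eq:main}. That bound decreases in $W$, so $W\ge Nk_{\min}$ gives \eqref{eq:uniform}. The second bound in \eqref{eq:main} follows from
\[
|D_N(\z)|=|g_{N+1}(\z)|/\eta\le\|g_{N+1}\|_{\mathcal H_k}/\eta\le\sqrt{2\Psi_N}\le\sqrt{2AN}.
\]

{\it Step 4: regret.} This step is valid for any schedule. We have $\ell_n(t)\ge\epsilon_n(S_n-t)$ for all $t$, with equality at $t=t_n$. The left side of \eqref{eq:regret} is therefore at most $\sum_n\epsilon_n(q+f(\z_n))-\sum_n\epsilon_nt_n$. In $\mathbb R\oplus\mathcal H_k$, write $F=(q,f)$ and $H=(q_{N+1},g_{N+1})$. The first sum equals $\langle F,H\rangle/\eta$. By Lemma~\ref{lem:potential},
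\[
\sum_{n=1}^N\epsilon_nt_n\ge\eta\Psi_N-2\eta N\ge\frac{\|H\|^2}{2\eta}-2\eta N.
\]
The inequality $\langle F,H\rangle-\|H\|^2/2\le\|F\|^2/2$ now gives \eqref{eq:regret}.
\end{proof}

\subsection{Proof of Calibration over Bandwidths and Windows}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Write $r=\|\z-\z'\|\le2$, and let
\[
\gamma_m=\frac{e^{m/T}}{4T},\qquad0\le m\le\lceil T\log(8T^5)\rceil.
\]
This grid runs from $1/(4T)$ to at least $2T^4$ and has at most $7T^2$ points. Take one tracker for each kernel $e^{-\gamma_mr^2}$, each start in $\{1,\dots,T\}$, and each stake $\pm2^{-j}$ with $1\le j\le\log_2(2T)$. The number $M$ of trackers is $O(T^2\log^2(2T))$ and is at most $14T^4$. Give each the constant weight $1/M$. The regret bound holds by Step~4 above.

For each grid kernel, interval $I$, anchor, and available $\beta=2^{-j}$, Lemma~\ref{lem:readout} gives
\begin{equation}
|D_I|\le\beta W_I+\beta^{-1}\log(2+7AT^5)\le\beta W_I+\beta^{-1}\log(8AT^5).
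\label{eq:grid}
\end{equation}
As $D_I$ and $W_I$ are linear in the kernel, \eqref{eq:grid} extends to convex combinations of grid kernels.

Each kernel in the theorem has the form $\mathbb E\,e^{-\gamma r^2}$ for a random $\gamma\ge0$ with $\mathbb P(\gamma>2T^4)\le1/T$. This is immediate for the constant and RBF kernels. For Mat\'ern, take $\gamma=\nu/(2h^2\xi)$ as in \eqref{eq:mixture}. We have $\mathbb P(\xi<x)\le x^\nu/\Gamma(\nu+1)$ and $\Gamma(\nu+1)\ge(\nu/e)^\nu$. Since $h\ge1/T$ and $\nu\ge1/2$,
\[
\mathbb P(\gamma>2T^4)\le\mathbb P\Big(\xi<\frac{\nu}{4T^2}\Big)\le\Big(\frac{e}{4T^2}\Big)^\nu\le\frac1T.
\]

Round $\min\{\gamma,2T^4\}$ up to the grid. If $\gamma\le\gamma_0$, this changes $e^{-\gamma r^2}$ by at most $4\gamma_0=1/T$. If $\gamma_0<\gamma\le2T^4$, the change is again at most $1/T$, because the derivative of $e^{-\gamma r^2}$ in $\log\gamma$ has absolute value at most one. The remaining event has probability at most $1/T$. The target kernel is thus uniformly within $2/T$ of a convex combination of grid kernels, and passing between the two changes $D_I$ and $W_I$ by at most $2$ each. For the target kernel we obtain
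\[
|D_I|\le\beta W_I+\beta^{-1}\log(8AT^5)+2\beta+2\le\beta W_I+L/\beta,\qquad L:=\log(36AT^5).
\]
Here we used $2\beta+2\le3/(2\beta)$ and $8e^{3/2}<36$.

If $W_I<4L$, the claim follows from $E_I\le1$. Otherwise take the largest $j$ with $4^j\le W_I/L$, which is an available level. With $x=2^j\sqrt{L/W_I}\in(1/2,1]$, we get $|D_I|\le(x^{-1}+x)\sqrt{W_IL}\le3\sqrt{W_IL}$.
\end{proof}

\subsection{Proof of the Pathwise Lower Bounds}

Each part uses $|D_N(\z)|\le K_NW_N(\z)$ at two anchors, together with $m_\alpha\le|\epsilon_n|\le1$. The kernels in (i) and (iii) are defined on nonnegative unit vectors. They extend to the whole ball, with the same properties, by composition with any map of the ball onto that set which fixes the set pointwise.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
{\it The kernel.} Take a Euclidean space with orthonormal basis $\e_0$ and $\e_i^+,\e_i^-$ for $1\le i\le2^J$. On its nonnegative unit vectors define
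\[
k(\z,\z')=\big(\sqrt\kappa+(1-\sqrt\kappa)\langle\z,\z'\rangle\big)^2=\kappa+(1-\kappa)\chi(\langle\z,\z'\rangle).
\]
This is a square kernel with $k\ge\kappa$. The function $\chi(x)$ is a convex combination of $x$ and $x^2$. It is therefore an increasing bijection of $[0,1]$ with $\chi(x)\ge x^2$.

Let $v\in\mathbb R^{2^J}$ satisfy $\|v\|_1\le1$, and write $v_i^\pm=\max\{\pm v_i,0\}$. Define $\z(v)$ to have coordinate $\chi^{-1}(v_i^\pm)$ along $\e_i^\pm$. The squares of these coordinates sum to at most $\|v\|_1$, so a nonnegative coordinate along $\e_0$ makes $\z(v)$ a unit vector. Then $k(\e_i^\pm,\z(v))=\kappa+(1-\kappa)v_i^\pm$. For queries $\z_n=\z(v_n)$, let $\Delta_i=\sum_n\epsilon_nv_{n,i}$ denote the running signed sum. After round $N$,
\begin{equation}
D_N(\e_i^+)-D_N(\e_i^-)=(1-\kappa)\Delta_i,\qquad
W_N(\e_i^+)+W_N(\e_i^-)\le2N\kappa+\sum_{n}|v_{n,i}|.
\label{eq:pair}
\end{equation}

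{\it One match.} Put $b=m_\alpha\sqrt{N\kappa/(3J)}$, so that $b\ge2$ by hypothesis. In a match between indices $i$ and $j$, let $w\in\mathbb R^2$ be $(b,b)$ plus the change in $(\Delta_i,\Delta_j)$ since the match began. While $\max\{w_1,w_2\}<5b/4$, query $\z(v)$ with
\[
(v_i,v_j)=\frac{(w_2,-w_1)}{w_1+w_2}
\]
and all other entries zero.

We check by induction that $w$ has positive entries and $\|w\|_2^2\ge2b^2$. Suppose this holds and the match continues. Then $\min\{w_1,w_2\}>\sqrt7\,b/4>1$. A step moves each entry by at most one, so positivity is preserved. Also $\|v\|_1=1$ and the step is orthogonal to $w$, so $\|w\|_2^2$ increases by $\epsilon_n^2\|v\|_2^2\ge m_\alpha^2/2$.

While the match continues, $\|w\|_2^2<25b^2/8$. Its length is therefore at most
\[
1+\frac{9b^2}{4m_\alpha^2}\le\frac{3b^2}{m_\alpha^2}=\frac{N\kappa}{J}.
\]
At the end, one of $\Delta_i,\Delta_j$ has increased by at least $b/4$. Declare such an index the winner.

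{\it The tournament.} Run a knockout tournament with $J$ stages on the $2^J$ indices. It uses at most $2^JN\kappa/J\le N$ rounds. Fill any remaining rounds with $v=0$. The champion $i$ plays and wins $J$ matches, so $\Delta_i\ge Jb/4$ and $\sum_n|v_{n,i}|\le N\kappa$. By \eqref{eq:pair},
\[
K_N\ge\frac{(1-\kappa)Jb/4}{3N\kappa}\ge\frac{m_\alpha}{24\sqrt3}\sqrt{\frac J{N\kappa}}\ge\frac{m_\alpha}{42}\sqrt{\frac J{N\kappa}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Write $k(\z,\z')=\varphi(\|\z-\z'\|/h)$. The profile $\varphi$ is continuous and strictly decreasing; for Mat\'ern this follows from \eqref{eq:mixture}. Hence $\kappa=\varphi(2/h)\le\varphi(2)<1$. Let $v_\theta=(\cos\theta,\sin\theta)$, and consider the unit vectors $\mathbf x_\theta=(hv_\theta,\sqrt{1-h^2},0,\dots,0)$. By rotational symmetry,
\[
\frac1{2\pi}\int_0^{2\pi}k(\mathbf x_\theta,\mathbf x_{\theta'})\,v_\theta\,d\theta=c_1v_{\theta'},\qquad
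c_1=\frac1\pi\int_0^\pi\varphi\big(2\sin(\theta/2)\big)\cos\theta\,d\theta.
\]
Pairing $\theta$ with $\pi-\theta$ shows that $c_1>0$.

Let $m=\lceil N\kappa\rceil\le\min\{N,2N\kappa\}$. For $n\le m$, query $\mathbf x_{\theta_n}$ with $v_{\theta_n}$ orthogonal to $\sum_{i<n}\epsilon_iv_{\theta_i}$. Then $\|\sum_{n\le m}\epsilon_nv_{\theta_n}\|\ge m_\alpha\sqrt m$. The integral identity gives
\[
\max_\theta|D_m(\mathbf x_\theta)|\ge\Big\|\frac1{2\pi}\int_0^{2\pi}D_m(\mathbf x_\theta)v_\theta\,d\theta\Big\|\ge c_1m_\alpha\sqrt m.
\]
Let $\z$ maximize $|D_m|$ over the unit sphere, and place all remaining queries at $-\z$. These queries have weight $\kappa$ at $\z$ and weight $1$ at $-\z$, so
\[
|D_N(\z)-\kappa D_N(-\z)|=|D_m(\z)-\kappa D_m(-\z)|\ge(1-\kappa)c_1m_\alpha\sqrt{N\kappa}.
\]
On the other hand, $W_N(\z)+\kappa W_N(-\z)\le m+2N\kappa\le4N\kappa$. The claim follows with $c=(1-\varphi(2))c_1/4$.
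\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
On the nonnegative unit vectors of $\mathbb R^N$, take $k(\z,\z')=\kappa+(1-\kappa)\langle\z,\z'\rangle$, and query the basis vectors $\z_n=\e_n$. Let $Q$ be the set of miscovered rounds. If $Q$ is empty or contains every round, then $K_N\ge m_\alpha$. Otherwise let $\z$ and $\z'$ be the indicator vectors of $Q$ and of its complement, scaled to unit length. Then
\[
D_N(\z)-D_N(\z')=(1-\kappa)\Big[(1-\alpha)\sqrt{|Q|}+\alpha\sqrt{N-|Q|}\Big]\ge\frac{m_\alpha\sqrt N}{2}.
\]
Each of the two masses is at most $N\kappa+\sqrt N$, which gives the claim.
\end{proof}

\subsection{Proof of the Separation from GLocalCP}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
On unit vectors, $k(\z,\z')=\kappa^{(1-\langle\z,\z'\rangle)/2}$. Let $m=\lfloor\kappa^{-3/8}B_S/\eta\rfloor$, which is at most $N$ for small $h$, and take orthonormal vectors $\e_0,\dots,\e_m$. The query in round $n\le m$ is either {\it near}, $\z_n=\frac12\e_0+\frac{\sqrt3}2\e_n$, or {\it far}, $\z_n=\e_n$. Two distinct near queries have kernel value $\kappa^{3/8}$. Every other pair of distinct queries among the first $m$ has value $\kappa^{1/2}$.

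Let $\sigma_n=\sum_{i<n}\epsilon_i$. If $\sigma_n\ge0$, issue a far query with $S_n=0$. The GLocalCP threshold is $\eta(1+\kappa^{1/2})\sigma_n\ge0$, so this query is covered. If $\sigma_n<0$, issue a near query with $S_n=B_S$. The threshold is then
\[
\eta(1+\kappa^{1/2})\sigma_n+\eta(\kappa^{3/8}-\kappa^{1/2})\sum_{i<n,\ i\text{ near}}\epsilon_i<\eta\kappa^{3/8}m\le B_S,
\]
so this query is missed. It follows that $|\sigma_n|\le1$ for all $n\le m+1$. Hence at least $\alpha m-1$ queries are near, and all of them are missed.

Place the remaining $N-m$ queries at $-\e_0$, with any scores. At the anchor $\e_0$, the near queries have total weight at least $(\alpha m-1)\kappa^{1/4}=\Omega(\kappa^{-1/8})$. All other queries together weigh at most $m\kappa^{1/2}+N\kappa=O(\kappa^{-1/10})$. The weighted miscoverage rate at $\e_0$ therefore tends to one.
\end{proof}

\section{Kernel Computation and Finite Feature Maps}
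\label{app:compute}

A tracker needs only evaluations of $\rho$. Let $R=[\rho(\z_i,\z_j)]_{i,j=\tau_a}^n$, and let $\Lambda$ be diagonal with entries $\log(1+\beta_a\epsilon_i)$ for $i<n$ and last entry zero. The columns of $R^{1/2}$ have the same inner products as the features $\phi_{\z_i}$. If $v$ is the last column, then
\[
u_{a,n}=\beta_a^{-1}\,v^\top\big(\exp(R^{1/2}\Lambda R^{1/2})-\mathrm{Id}\big)v.
\]
Counting a symmetric eigendecomposition of order $n$ as $O(n^3)$ operations, round $n$ of Algorithm~\ref{alg} costs $O(n^3\log n)$ operations and $O(n)$ new kernel evaluations.

If $\rho$ has a unit-norm feature map of dimension $p$, the cost is $O(p^3\log n)$ per round. An example is a random Fourier approximation $\hat\rho$ of $\sqrt k$ with paired sine and cosine features. Although $\hat\rho$ can be negative, $\hat k=\hat\rho^{\,2}$ is a square kernel. Theorems~\ref{thm:marginal} and~\ref{thm:local} therefore hold for every draw of the features, with the gap, the mass and the RKHS defined by $\hat k$.

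\end{document}
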